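# Dividing Goods and Chores for the Benefit of All: A Tight Logarithmic Bound for Socially Aware Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair division with social impact, every agent has an additive valuation and an additive social impact function, and the total impact has to be maximized. A socially aware agent tolerates envy that is explained by a difference in impact. For goods, such agents are known to admit an impact-maximizing allocation that is envy-free up to one item; the case of chores was left open. We extend the existence guarantee to additive valuations with arbitrary signs. For $n$ agents and $m$ items, there is always an impact-maximizing allocation that is envy-free, in the socially aware sense, up to one good and $O(\log n)$ chores. This is asymptotically optimal, even for binary costs and impacts. The existence proof uses a fixed point. In expected polynomial time we achieve $O(\log n\cdot\log(nm))$ chores in general, and $O(\log n)$ for binary costs. For every fixed $k\ge1$, deciding whether $k$ chores suffice is NP-complete. Finally, for goods, we show that maximum impact is compatible with socially aware epistemic EFX.

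## 1 Introduction

You are running a village festival, and the jobs have to be split among the volunteers. Each volunteer has an opinion on how unpleasant each job is. You, on the other hand, know who would do each job best, and you want every job to go to such a person. The volunteers are reasonable. Ann does not mind that Ben has an easier day, provided that Ben would have done her jobs worse than she does. If he would have done them equally well, though, she expects a comparable workload. Can you keep everybody content?

Flammini, Greco, and Varricchio [8] introduced this model for goods and called such agents *socially aware*. They proved that some social impact maximizing (SIM) allocation is always envy-free up to one item for such agents (SA-EF1). Deligkas, Eiben, Goldsmith, Knop, and Schierreich [6] showed that without social awareness the problem is NP-hard. With it, they proved that two stronger notions, SA-swEF1 and SA-EFL, can always be achieved in polynomial time.

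These guarantees require all items to be goods. Deligkas et al. explain why picking sequences and envy-cycle elimination run into trouble with chores, and they leave the existence of SIM and SA-EF1 allocations of chores open. Our goal is to remove the restriction to goods and to determine how much fairness this costs.

### 1.1 Our Contribution

Our main result (Theorem 4) holds for additive valuations with arbitrary signs and agents with equal entitlements. There is always a SIM allocation that is envy-free for socially aware agents up to **one good and $O(\log n)$ chores**. The bound does not depend on the number of items or on their values. The removed items do not depend on the pair being compared. Moreover, the envy that an agent has to forgive is bounded in terms of just those items on which the two agents differ in impact. Table 1 summarizes our results.

| Items | Guarantee for a SIM allocation | Result |
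|---|---|---|
| arbitrary | up to one good and $O(\log n)$ chores | always exists (Thm. 4) |
| arbitrary | up to one good and $O(\log n\log(nm))$ chores | expected polynomial time (Thm. 4) |
| chores, binary costs | up to $O(\log n)$ chores | expected polynomial time (Thm. 3) |
| chores, binary costs | up to $k$ chores, $1\le k\le\frac1{16}\log_2 n$ | need not exist (Thm. 1) |
| chores, binary costs | up to $k$ chores, fixed $k\ge 1$ | NP-complete (Thm. 2) |
| goods | epistemic EFX | polynomial time (Thm. 5) |

*Table 1. Overview of our results. All agents are socially aware.*

We begin with the limits of social awareness. We answer the question on chores negatively: SA-EF1 can fail, and removing $\Omega(\log n)$ chores may be necessary (Theorem 1). So the main result is tight up to a constant factor. The same construction shows that, for chores, hardness with binary functions persists when all agents are socially aware, and under every constant relaxation of envy-freeness (Theorem 2).

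We then prove the matching upper bound. We split each chore fractionally, giving smaller shares to agents who find it more costly after a suitable normalization. This leaves agent $i$ a surplus in her comparison with agent $j$ that is proportional to a squared distance between their normalized costs. We round so that the variance of this comparison is bounded in terms of the *same* distance. The surplus then pays for the rounding, apart from $O(\log n)$ chores.

Finally, we answer a second question of Deligkas et al. by showing that, for goods, SIM is compatible with socially aware epistemic EFX (Theorem 5).

### 1.2 Related Work

The closest papers are [6, 8]. Without social impact, EF1 allocations exist for additive goods and chores [2], so the logarithmic loss is caused by the SIM requirement.

This requirement restricts who may receive each item, which relates our problem to *orientations*. EF1 orientations of goods always exist [7]. Sun, Wang, and Li [12] show that they need not exist for chores, in a model where agents do not forgive envy. Biburger, Megow, and Shahkarami [4] study eligibility constraints with identical valuations. They show that EF1 can fail when two agents compare only the jobs for which both are eligible, while a weaker version can always be satisfied. That weaker version implies SA-EF1 for identical costs. In our counterexamples the costs differ between agents.

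On the technical side, rounding a fractional allocation that has slack in its envy constraints is an idea used by Zeng and Psomas [13] in online fair division. Our fractional rule is inspired by pseudospherical scoring rules (see [10]), and its slack comes from the refinement of Young's inequality by Kittaneh and Manasrah [11]. For the rounding, we use a theorem of Bansal [3] and adapt his application of it to makespan minimization. Our result on epistemic EFX uses the algorithm of Caragiannis et al. [5] as a subroutine.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has an additive *valuation* $v_i\colon 2^M\to\mathbb Z$ and an additive *social impact function* $s_i\colon2^M\to\mathbb N_0$. For an item $o$, we write
$$u_i(o)=\max\{0,v_i(o)\},\qquad c_i(o)=\max\{0,-v_i(o)\},$$
and extend both functions additively, so that $v_i=u_i-c_i$. We call $c_i$ the *cost* of agent $i$. Costs are *binary* if every $c_i(o)$ is $0$ or $1$. An instance consists of *goods* if all $c_i$ vanish, and of *chores* if all $u_i$ vanish.

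An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.

### 2.1 Solution Concepts

**Definition 1.** An allocation is *social impact maximizing* (SIM) if it maximizes $\sum_i s_i(A_i)$.

Agent $i$ is *eligible* for item $o$ if $s_i(o)=\max_j s_j(o)$. Let $M_i$ be the set of items for which $i$ is eligible, and let $N_o\neq\emptyset$ be the set of agents eligible for $o$. Additivity gives the following.

**Observation 1.** *An allocation is SIM if and only if $A_i\subseteq M_i$ for all $i$. For $S\subseteq M_i$, we have $s_j(S)<s_i(S)$ if and only if $S\not\subseteq M_j$.*

For goods, an allocation is SA-EF1 if, for all distinct $i,j$, either $s_i(A_j)<s_j(A_j)$ or the envy of $i$ towards $j$ disappears after removing at most one item from $A_j$. For chores, the relevant bundle is that of the envious agent: she accepts her burden if the other agent would produce less impact with it. This is the comparison used in the discussion of chores in [6].

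**Definition 2.** An allocation of chores is *envy-free up to $k$ items with socially aware agents* (SA-EF$k$) if, for all distinct $i,j\in N$, at least one of the following holds:

1. $c_i(A_i\setminus R)\le c_i(A_j)$ for some $R\subseteq A_i$ with $|R|\le k$;
2. $s_j(A_i)<s_i(A_i)$.

We write SA-EF for SA-EF$0$.

Under these definitions, a difference in impact on a single item excuses any amount of envy. We will prove a stronger guarantee, which applies to items of any sign.

**Definition 3.** A SIM allocation is *$k$-justified* if there are sets $P_i,R_i\subseteq A_i$, for $i\in N$, such that $|P_i|\le1$, the set $R_i$ consists of at most $k$ items that $i$ values negatively, and for all distinct $i,j$,
$$v_i(A_j\setminus P_j)-v_i(A_i\setminus R_i)\ \le\ u_i(A_j\setminus M_i)+4\,c_i(A_i\setminus M_j).$$

By Observation 1, a $k$-justified allocation of goods is SA-EF1. Likewise, a $k$-justified allocation of chores is SA-EF$k$.

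## 3 Limits of Social Awareness

In this section all items are chores, and $c_i=s_i$ is binary for every agent. A *generalist* has cost and impact $1$ for every chore. A *specialist* $j$ has cost and impact $1$ on a set $M_j$, and $0$ elsewhere. All our instances contain generalists, so $M_j$ is indeed the set for which $j$ is eligible.

A specialist never forgives a generalist, so she cannot be given many chores. This in turn upsets any generalist whose entire bundle she could have taken. We first illustrate the conflict for one chore.

**Example 1.** Take $14$ copies of each of the $15$ nonzero vectors of $\mathbb F_2^4$, for a total of $210$ chores. There are $97$ generalists. For each of the $15$ three-dimensional subspaces, there is a specialist eligible for the $98$ chores in it. Suppose that an allocation is SIM and SA-EF1.

If a specialist $j$ holds at least two chores, then at most $96$ chores of $M_j$ are left. Some generalist therefore has a bundle of cost $0$ for $j$, which violates SA-EF1. So each specialist holds at most one chore, and the generalists hold between $195$ and $210$.

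It follows that one generalist holds at least three chores and another at most two. By SA-EF1, the former holds exactly three. These lie in a common three-dimensional subspace, whose specialist holds at most one chore. This again violates SA-EF1.

To amplify the example, we relate fair allocations to hitting sets. Fix $k\ge1$. Let $U$ be a set of size $2r$, and let $\mathcal D$ be a nonempty family of subsets of $U$, each of size at least $4k+1$. Put $q=r|\mathcal D|$. The instance $\mathcal I(U,\mathcal D)$ has $q$ copies of every element of $U$ as its chores. There are $2q$ generalists and, for each $D\in\mathcal D$, one specialist who is eligible exactly for the copies of the elements of $U\setminus D$.

**Lemma 1.** *The instance $\mathcal I(U,\mathcal D)$ has the following properties.*

1. *If $U$ can be partitioned into two hitting sets of $\mathcal D$ of size $r$, then there is a SIM and SA-EF allocation.*
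2. *If there is a SIM and SA-EF$k$ allocation, then $\mathcal D$ has a hitting set of size at most $r+k$.*

*Proof.* For the first claim, give a copy of the first hitting set to each of $q$ generalists, and a copy of the second to each of the others. All generalists have cost $r$, and the specialists have empty bundles. No specialist is eligible for the whole bundle of a generalist. Hence the allocation is SIM and SA-EF.

For the second claim, let $\mathcal A$ be SIM and SA-EF$k$, and let $j$ be the specialist of $D$. By averaging, some generalist holds at most
$$\frac{q(2r-|D|)}{2q}<r-2k$$
chores of $M_j$. This generalist is eligible for all of $A_j$, so SA-EF$k$ gives
$$|A_j|<r-k.\tag{1}$$

The specialists thus hold fewer than $q$ of the $2qr$ chores, and some generalist $i$ has $|A_i|\ge r$. Some generalist holds at most $r$ chores, so also $|A_i|\le r+k$.

If $A_i\subseteq M_j$ for a specialist $j$, then SA-EF$k$ requires $|A_j|\ge|A_i|-k\ge r-k$, contrary to (1). Consequently, the elements that have a copy in $A_i$ form a hitting set of size at most $r+k$. ∎

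Choosing $\mathcal D$ as large as possible yields the lower bound.

**Theorem 1.** *For all integers $k\ge1$ and $n\ge2^{16k}$, there is an instance of chores with $n$ agents and no SIM and SA-EF$k$ allocation, even if $c_i=s_i$ is binary for every agent.*

*Proof.* Let $r=5k+1$, and let $\mathcal D$ consist of all $(4k+1)$-element subsets of $U$. A hitting set omits at most $4k$ elements, so its size is at least $6k+2>r+k$. By Lemma 1, the instance $\mathcal I(U,\mathcal D)$ has no SIM and SA-EF$k$ allocation.

The number of agents is $(2r+1)|\mathcal D|\le(10k+3)2^{10k+2}\le2^{16k}$. To reach exactly $n$, add agents whose costs and impacts are all zero. They receive nothing in a SIM allocation. ∎

The two parts of Lemma 1 leave a gap, which we now turn into hardness.

**Theorem 2.** *For every fixed $k\ge1$, it is NP-complete to decide whether an instance of chores has a SIM and SA-EF$k$ allocation. Hardness holds even if $c_i=s_i$ is binary for every agent and every Yes-instance has a SIM and SA-EF allocation.*

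*Proof.* Membership in NP is clear, since it suffices to remove the $k$ costliest chores of each agent.

We reduce from the NP-complete problem Set Splitting [9]. The input is a nonempty set $V$ of size $\ell$ and a family $\mathcal E$ of subsets of $V$, each of size at least two. The question is whether $V$ has a 2-coloring in which no member of $\mathcal E$ is monochromatic.

A *block* consists of the ground set $V\times\{0,1\}$ and the following *basic sets*:

- $\{(w,0),(w,1)\}$ for every $w\in V$;
- $e\times\{b\}$ for every $e\in\mathcal E$ and $b\in\{0,1\}$.

A hitting set of a block has at least $\ell$ elements, and those with exactly $\ell$ elements correspond to valid colorings.

Let $U$ be the union of $\rho=2k(\ell+1)+k+1$ disjoint blocks, so that $r=\rho\ell$. Let $\mathcal D$ contain every union of $2k+1$ basic sets taken from distinct blocks. Each such union has at least $4k+2$ elements. For fixed $k$, the instance $\mathcal I(U,\mathcal D)$ has polynomial size.

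If there is a valid coloring, use it in every block to obtain a hitting set of size $r$. Its complement corresponds to the opposite coloring and is a hitting set too. Lemma 1 gives a SIM and SA-EF allocation.

Suppose instead that there is no valid coloring. A hitting set of $\mathcal D$ can miss a basic set in at most $2k$ blocks, and it contains at least $\ell+1$ elements of every other block. Its size is therefore at least $(\rho-2k)(\ell+1)=r+k+1$. By Lemma 1, there is no SIM and SA-EF$k$ allocation. ∎

## 4 Socially Aware Agents with Chores

We now match the lower bound. The bulk of the work concerns instances of chores; other items are added in Section 4.3.

**Theorem 3.** *For some $k=O(\log n)$, every instance of chores has a SIM allocation $\mathcal A$ and sets $R_i\subseteq A_i$ with $|R_i|\le k$ such that*
$$c_i(A_i\setminus R_i)\le c_i(A_j)+4\,c_i(A_i\setminus M_j)\qquad\text{for all distinct }i,j.\tag{2}$$
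*In particular, $\mathcal A$ is SA-EF$k$. Such an allocation can be found in expected polynomial time with $k=O(\log n\cdot\log(nm))$, and with $k=O(\log n)$ if the costs are binary.*

Inequality (2) is automatic when $M_i$ or $M_j$ is empty, so we delete all agents who are eligible for nothing. The theorem is trivial if only one agent remains or $m\le 1$. Thus, until the end of its proof, we assume that $n,m\ge2$ and that every $M_i$ is nonempty.

For a parameter $\eta\in(0,1/2]$, put
$$L=\lceil160\ln(8n^2)\rceil+2,\qquad K=\lceil84L/\eta\rceil.$$
We will establish (2) with $k=6K$.

### 4.1 Fractional Allocations

Each agent $i$ receives a *cap* $\tau_i\ge1$ and a *scale* $t_i\in[1/m,\,n^2m^4]$. For $o\in M_i$, define
$$d_i(o)=\min\Big\{1,\max\Big\{\frac1m,\frac{c_i(o)}{\tau_i}\Big\}\Big\},\qquad a_i(o)=t_i\,d_i(o),\qquad x_{io}=\frac{a_i(o)^{-\eta}}{\sum_{j\in N_o}a_j(o)^{-\eta}}.$$
For $o\notin M_i$, all three quantities are $0$. We extend $d_i$ and $a_i$ additively to sets. Thus $a_i$ is a capped and rescaled cost function with $a_i(o)\le t_i$, and $x$ splits each chore among its eligible agents.

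Let $Q=n^2m^6$. All positive values $a_i(o)$ lie in $[m^{-2},n^2m^4]$, so
$$\frac{Q^{-\eta}}{|N_o|}\le x_{io}\le\frac{Q^{\eta}}{|N_o|}\qquad\text{for }o\in M_i.\tag{3}$$

We write
$$E_i=\sum_o x_{io}\,a_i(o),\qquad h_i(\tau)=\sum_{o:\,c_i(o)\ge\tau}x_{io}.$$
We want the scales to equalize the normalized costs $E_i$. The cap of an agent should be roughly the cost of her $K$-th costliest chore.

**Definition 4.** The caps and scales are *balanced* if every agent $i$ satisfies both of the following conditions.

- **(B1)** $|E_i-1|\le1/m$.
- **(B2)** Either $h_i(1)\le4K$, or both $h_i(\tau_i)\le4K$ and $h_i(\tau_i/2)\ge K$.

**Lemma 2.** *Balanced caps and scales exist for every $\eta\in(0,1/2]$. Rational ones can be computed in polynomial time if $\eta=1/\lceil\log_2Q\rceil$, or if $\eta=1/4$ and the costs are binary.*

*Proof.* Define
$$F_i=\Big(\sum_o x_{io}\,d_i(o)\Big)^{-1},$$
so that $E_i=t_i/F_i$. The sum is at most $m$. By (3), any single chore of $M_i$ contributes at least $Q^{-1/2}/(nm)=1/(n^2m^4)$ to it. Hence $F_i$ always lies in the permitted range of scales.

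**Existence.** Let $\bar\tau=2+2\max_{i,o}c_i(o)$ and $\varphi(y)=\min\{1,\max\{0,2y-1\}\}$. The quantity
$$\mu_i=\sum_o x_{io}\,\varphi\big(c_i(o)/\tau_i\big)$$
is continuous in the caps and scales, and it satisfies $h_i(\tau_i)\le\mu_i\le h_i(\tau_i/2)$.

Consider the map that replaces every $t_i$ by $F_i$, and every $\tau_i$ by the point of $[1,\bar\tau]$ nearest to $\tau_i+\mu_i-K$. It is a continuous self-map of $[1/m,n^2m^4]^n\times[1,\bar\tau]^n$, so it has a fixed point by Brouwer's theorem.

At a fixed point, $E_i=1$. We cannot have $\tau_i=\bar\tau$, since then $\mu_i=0$ and the cap would decrease. If $\tau_i=1$, then $h_i(1)\le\mu_i\le K$. Otherwise, $\mu_i=K$. In both cases (B2) holds.

**Computing the caps.** We choose caps for which (B2) holds regardless of the scales. For binary costs, $\tau_i=2$ works, because $h_i(2)=0$ and $h_i(1)$ is either at most $4K$ or at least $K$.

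For $\eta=1/\lceil\log_2Q\rceil$, inequality (3) shows that $h_i(\tau)$ is within a factor $2$ of
$$\hat h_i(\tau)=\sum_{o\in M_i:\,c_i(o)\ge\tau}\frac1{|N_o|}.$$
Let $\tau_i$ be the least number in $\{1,2,4,\dots\}$ with $\hat h_i(\tau_i)\le2K$. Then $h_i(\tau_i)\le4K$, and either $\tau_i=1$ or $h_i(\tau_i/2)\ge K$. This gives (B2).

**Computing the scales.** Fix the caps, and note that $\eta\le1/4$ in both cases. Let $\operatorname{dist}(t,t')=\max_i|\ln t_i-\ln t_i'|$. Moving the scales by distance $\lambda$ changes each $x_{io}$, and hence each $F_i$, by a factor of at most $e^{2\eta\lambda}$. Therefore $t\mapsto F(t)$ is a contraction with ratio at most $1/2$.

Iterate this map, each time choosing a rational point of the permitted box within distance $\varepsilon=1/(16m)$ of the exact image. If the residual $\operatorname{dist}(t,F(t))$ is $\sigma$ before a step, it is at most $\varepsilon+(\sigma+\varepsilon)/2$ afterwards. After $\ell$ steps it is thus at most $2^{-\ell}\ln Q+3\varepsilon$.

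Within $O(\log(nm))$ steps we obtain $|\ln E_i|\le1/(2m)$ for all $i$, which implies (B1). Polynomially many bits suffice throughout. ∎

The next lemma is the reason for our choice of $x$. The more two normalized cost functions differ, the larger the surplus in the comparison between the two agents.

**Lemma 3.** *Let the caps and scales be balanced, let $i\ne j$, and put*
$$\Delta=\sum_{o\in M_j}x_{jo}\Big(\sqrt{a_i(o)}-\sqrt{a_j(o)}\Big)^2,\qquad\delta=\sum_{o\notin M_j}x_{io}\,a_i(o).$$
*Then*
$$\sum_o x_{jo}\,a_i(o)\ \ge\ E_i+\eta\Delta-2\delta-2t_i.$$

*Proof.* For $a\ge0$ and $b>0$, the weighted AM–GM inequality gives the refinement of Young's inequality from [11]:
$$a^{1-\eta}b^\eta\le(1-2\eta)a+2\eta\sqrt{ab}=(1-\eta)a+\eta b-\eta(\sqrt a-\sqrt b)^2.$$
For every $o\in M_j$, the definition of $x$ yields
$$x_{io}\,a_i(o)=x_{jo}\,a_i(o)^{1-\eta}a_j(o)^\eta,$$
where both sides vanish if $o\notin M_i$.

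Write $\Phi=\sum_ox_{jo}a_i(o)$. Summing over $o\in M_j$, we get $E_i-\delta\le(1-\eta)\Phi+\eta E_j-\eta\Delta$. Equivalently,
$$\Phi\ge E_i+\frac{\eta\Delta-\delta+\eta(E_i-E_j)}{1-\eta}.$$
The claim follows from $\eta\le1/2$ and $|E_i-E_j|\le2/m\le2t_i$. ∎

### 4.2 Rounding

Independent rounding is too noisy for us: two agents with the same costs have no surplus, yet the costs of their bundles fluctuate. We therefore also control each bundle's cost in the eyes of its owner. For this we use the following result.

**Proposition 1** (Bansal [3, Theorem 1.2 and Section 3]). *Let $\varepsilon>0$ be a constant. Suppose that an iterated rounding rule specifies, in polynomial time, at most $(1-\varepsilon)f$ linear forms whenever the current point has $f\ge1$ fractional coordinates. Then a randomized algorithm rounds a starting point $y\in[0,1]^p$ to $X\in\{0,1\}^p$ in expected polynomial time. Each step changes only fractional coordinates and preserves the values of the currently specified forms. With $\beta=20/\varepsilon$, for every nonzero $z\in\mathbb R^p$ and every $\lambda>0$,*
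$$\Pr[\langle z,X-y\rangle\ge\lambda]\le\exp\left(-\frac{\lambda^2}{2\beta\big(\sum_ez_e^2\,y_e(1-y_e)+\|z\|_\infty\lambda/3\big)}\right).$$

For an allocation $\mathcal A$, let $X_{jo}$ be the indicator of $o\in A_j$. A *test* is a triple $(j,z,\gamma)$ with $j\in N$, $z\colon M_j\to[-1,1]$, and $\gamma\in(0,1]$. The allocation *passes* the test if
$$\Big|\sum_{o\in M_j}z(o)(X_{jo}-x_{jo})\Big|\le\gamma\sum_{o\in M_j}x_{jo}\,z(o)^2+\frac L\gamma.\tag{4}$$

**Lemma 4.** *For any caps and scales, there is a random SIM allocation that passes each fixed test with probability at least $1-1/(4n^2)$ and always satisfies*
$$\Big|\sum_{o:\,a_j(o)\le B}a_j(o)(X_{jo}-x_{jo})\Big|\le7B\tag{5}$$
*for every agent $j$ and every $B=2^\ell$, $\ell\in\mathbb Z$. For the caps and scales computed in Lemma 2, it can be sampled in expected polynomial time.*

*Proof.* Choose a rational fractional allocation $y$, supported on the eligible pairs, with $|y_{jo}-x_{jo}|\le1/m$ for all $j,o$. Partition the coordinates of each agent $j$ into *classes*, where class $\ell$ contains the chores with $2^{\ell-1}<a_j(o)\le2^\ell$. Starting from $y$, we preserve:

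- the sum of the coordinates of every chore that has a fractional coordinate;
- the $a_j$-weighted sum of every class of an agent $j$ that has at least four fractional coordinates.

The coordinates of a chore always sum to $1$, so a chore with a fractional coordinate has at least two. With $f$ fractional coordinates, we thus preserve at most $f/2+f/4$ forms. Proposition 1 applies with $\beta=80$ and returns a SIM allocation.

The weighted sum of class $\ell$ can change only once at most three of its coordinates are fractional. It therefore changes by at most $3\cdot2^\ell$. Over all classes with $2^\ell\le B$, these errors add up to at most $6B$. Replacing $y$ by $x$ adds at most $B$, which proves (5).

Now fix a test $(j,z,\gamma)$. Put $L'=L-2$, $V=\sum_oy_{jo}z(o)^2$, and $\lambda=\gamma V+L'/\gamma$. Since $\lambda^2\ge4VL'$ and $\lambda\ge L'$, we have $V+\lambda/3\le\lambda^2/L'$. Applying Proposition 1 to $z$ and $-z$ gives
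$$\Pr\Big[\Big|\sum_oz(o)(X_{jo}-y_{jo})\Big|\ge\lambda\Big]\le2e^{-L'/160}\le\frac1{4n^2}.$$
Replacing $y$ by $x$ changes each of $V$ and $\sum_oz(o)y_{jo}$ by at most $1$. As $\gamma+1\le2/\gamma$, inequality (4) holds outside the displayed event. ∎

We can now combine the surplus with the rounding.

*Proof of Theorem 3.* Fix balanced caps and scales, and draw $\mathcal A$ as in Lemma 4. We use two tests for each ordered pair of distinct agents and at most two more for each agent. None of these at most $2n^2$ tests depends on $\mathcal A$, so all are passed with probability at least $1/2$. We assume that this happens.

Fix $i\ne j$. Write $t=t_i$, and let $\Delta$ and $\delta$ be as in Lemma 3.

**The bundle of $j$.** Let $B$ be the power of two in $[4t,8t)$. For $o\in M_j$, put $b(o)=a_j(o)$ if $a_j(o)\le B$, and $b(o)=0$ otherwise. We claim that
$$\big(a_i(o)-b(o)\big)^2\le16t\Big(\sqrt{a_i(o)}-\sqrt{a_j(o)}\Big)^2.\tag{6}$$
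If $a_j(o)\le B$, this follows from $\big(\sqrt{a_i(o)}+\sqrt{a_j(o)}\big)^2\le(1+\sqrt8)^2t\le16t$. Otherwise $a_j(o)>4t\ge4a_i(o)$. The square on the right is then at least $a_i(o)$, while the left side is $a_i(o)^2\le t\,a_i(o)$.

Use the test $\big(j,(a_i-b)/(16t),\eta\big)$, which is valid because $|a_i(o)-b(o)|\le8t$. By (6), the sum on the right of (4) is at most $\Delta/(16t)$. Hence
$$\Big|\sum_{o\in M_j}\big(a_i(o)-b(o)\big)(X_{jo}-x_{jo})\Big|\le\eta\Delta+\frac{16tL}\eta.$$
By (5), the rounding error for $b$ is at most $7B\le56t$. When we subtract both errors from the bound in Lemma 3, the term $\eta\Delta$ cancels:
$$a_i(A_j)\ge E_i-2\delta-58t-\frac{16tL}\eta.\tag{7}$$

**The bundle of $i$.** Apply (5) to agent $i$ with the power of two in $[t,2t)$. This gives
$$a_i(A_i)\le E_i+14t.\tag{8}$$

Next, use the test $(i,z,1/2)$, where $z(o)=a_i(o)/t$ for $o\notin M_j$ and $z(o)=0$ otherwise. Since $z^2\le z$, it yields $a_i(A_i\setminus M_j)\ge\delta/2-2Lt$. That is,
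$$\delta\le2a_i(A_i\setminus M_j)+4Lt.\tag{9}$$

Combining (7)–(9) and dividing by $t$, we obtain
$$d_i(A_i)\le d_i(A_j)+4d_i(A_i\setminus M_j)+72+8L+\frac{16L}\eta.$$
Every chore satisfies $d_i(o)\le c_i(o)/\tau_i+1/m$. The terms $1/m$ contribute at most $4$ in total on the right, as $A_i$ and $A_j$ are disjoint. Moreover, $76+8L+16L/\eta\le21L/\eta\le K/4$. Therefore
$$d_i(A_i)-\frac K4\le\frac{c_i(A_j)+4c_i(A_i\setminus M_j)}{\tau_i}.\tag{10}$$

**The removed chores.** Let $R_i$ consist of the $6K$ chores of $A_i$ that are costliest for $i$, or of all of $A_i$ if it is smaller.

For a threshold $\tau$, consider the test for agent $i$ with $\gamma=1/4$ in which $z$ is the indicator of $c_i(o)\ge\tau$. It says that the number of chores of cost at least $\tau$ in $A_i$ lies between
$$\tfrac34h_i(\tau)-4L\qquad\text{and}\qquad\tfrac54h_i(\tau)+4L.$$
Note that $4L\le K/4$. We distinguish the two cases of (B2).

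If $h_i(1)\le4K$, use the threshold $1$. Costs are integers, so $A_i$ has at most $6K$ chores of positive cost. Then $c_i(A_i\setminus R_i)=0$, and (2) holds.

Otherwise, use the thresholds $\tau_i$ and $\tau_i/2$. The bundle $A_i$ has at most $6K$ chores of cost at least $\tau_i$, so all of them lie in $R_i$. It has at least $K/2$ chores of cost at least $\tau_i/2$, so $d_i(R_i)\ge K/4$. Consequently,
$$\frac{c_i(A_i\setminus R_i)}{\tau_i}\le d_i(A_i\setminus R_i)\le d_i(A_i)-\frac K4,$$
and (2) follows from (10).

**The choice of $\eta$.** We have proved (2) with $k=6K=O(\eta^{-1}\log n)$. For existence, take $\eta=1/2$. For the algorithms, take the values of $\eta$ in the second part of Lemma 2. Inequality (2) can be checked in polynomial time, so we repeat the rounding until it holds. The expected number of attempts is at most two. ∎

### 4.3 Goods and Chores Together

To obtain our main result, we handle the remaining items by the picking sequence with skipped turns from [6]. The agents need not agree on which items are desirable.

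**Theorem 4.** *Every instance with additive valuations of arbitrary signs has a SIM allocation that is $k$-justified with $k=O(\log n)$. A SIM and $k$-justified allocation can be found in expected polynomial time with $k=O(\log n\cdot\log(nm))$, and with $k=O(\log n)$ if the costs are binary. The bound $O(\log n)$ is asymptotically optimal.*

*Proof.* Let $G$ be the set of items that some eligible agent values non-negatively, and let $C=M\setminus G$. Apply Theorem 3 to $C$ with the costs $c_i$, obtaining bundles $C_i$ and sets $R_i\subseteq C_i$. By the definition of $C$, agent $i$ values every item of $R_i$ negatively.

The items of $G$ are allocated in round-robin order. On her turn, agent $i$ takes her most valuable remaining item of $G\cap M_i$ among those she values non-negatively. If there is none, she skips the turn. This allocates all of $G$. Let $G_i$ be the set of her picks, and let $P_i$ contain her first pick, if any. The allocation given by $A_i=G_i\cup C_i$ is SIM.

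Fix $i\ne j$. Associate each pick of $j$ after the first with the latest preceding turn of $i$. Distinct picks are associated with distinct turns. If the picked item lies in $M_i$ and has positive value for $i$, then in the associated turn $i$ took an item that she values at least as much. Also, $u_i(C_j\cap M_i)=0$. Hence
$$u_i(A_j\setminus P_j)\le v_i(G_i)+u_i(A_j\setminus M_i).$$
On the other hand, (2) gives
$$c_i(A_j\setminus P_j)\ge c_i(C_j)\ge c_i(C_i\setminus R_i)-4c_i(A_i\setminus M_j).$$
Subtract the second inequality from the first. Since $v_i(A_i\setminus R_i)=v_i(G_i)-c_i(C_i\setminus R_i)$, the allocation is $k$-justified.

Finally, a $k$-justified allocation of chores is SA-EF$k$, so optimality follows from Theorem 1. ∎

**Remark 1.** Suppose that each item is a good for all agents or a chore for all agents. Then the goods can instead be allocated by either algorithm of [6]. This gives a SIM allocation whose restriction to the goods is SA-EFL or SA-swEF1, as desired, and whose restriction to the chores is SA-EF$k$ with $k=O(\log n)$.

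## 5 Epistemic Fairness for Goods

We return to goods and consider epistemic EFX. Here an agent is satisfied if the items outside her bundle can be rearranged so that she is envy-free up to any item. In our model it is natural to require that the rearranged allocation be SIM as well.

**Definition 5.** An allocation $\mathcal A$ of goods is *epistemic SA-EFX* if every agent $i$ has a *certificate*. This is a SIM allocation $\mathcal Y$ with $Y_i=A_i$ such that, for every $j\ne i$, at least one of the following holds:

1. $v_i(A_i)\ge v_i(Y_j\setminus\{g\})$ for all $g\in Y_j$;
2. $s_i(Y_j)<s_j(Y_j)$.

For additive goods without social impact, Caragiannis et al. [5] compute in polynomial time an allocation in which every agent $i$ has a rearrangement $\mathcal Y$ with $Y_i=A_i$ that satisfies condition 1 for all $j\ne i$. We reduce our problem to theirs.

**Theorem 5.** *Every instance of goods has a SIM and epistemic SA-EFX allocation, and one can be found in polynomial time.*

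*Proof.* We proceed in rounds while the set $W$ of unallocated goods is nonempty. In round $r$, choose an inclusion-maximal set $H_r$ among the sets $M_i\cap W$. It is nonempty, since every good has an eligible agent. Let $S_r$ be the set of agents $i$ with $M_i\cap W=H_r$, and divide $H_r$ among them using the algorithm of [5].

The result is SIM. After round $r$, the agents of $S_r$ are eligible for no remaining good. Hence the sets $S_r$ are disjoint, and there are at most $n$ rounds. By maximality, $H_r\not\subseteq M_i$ for every $i\notin S_r$.

We build a certificate for agent $i$ round by round. If $i\in S_r$, divide $H_r$ among $S_r$ according to her rearrangement from [5]. If $i\notin S_r$, give all of $H_r$ to a single member of $S_r$. This allocation is SIM and leaves $A_i$ unchanged.

Bundles of the first kind, and all empty bundles, satisfy condition 1. Every other bundle is a set $H_r\not\subseteq M_i$, so it satisfies condition 2 by Observation 1. ∎

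## 6 Discussion

For socially aware agents with additive valuations, maximum social impact is compatible with envy-freeness up to one good and $\Theta(\log n)$ chores, and the order of this bound cannot be improved. Social awareness thus behaves differently for the two kinds of items. We close with three directions that our results leave open.

**Efficient Computation.** For general costs, our optimal bound relies on Brouwer's theorem, and our algorithm loses a factor of $O(\log(nm))$. To close this gap, it would suffice to compute balanced caps and scales for some constant $\eta$.

**Few Agents and Entitlements.** Example 1 uses $112$ agents, and we do not know the smallest number for which SA-EF1 can fail. Our guarantees for chores also assume equal entitlements. What is the right bound for weighted agents?

**Stronger Fairness for Goods.** Without social impact, EFL and epistemic EFX can be satisfied simultaneously for additive goods [1]. With social impact, Theorem 5 and [6] provide them separately. Can a single SIM allocation always satisfy both?
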